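# A One-Expansion Proof of the Bias of the Akaike Information Criterion for Non-nested Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Akaike Information Criterion (AIC) under-penalises a model that has been chosen as the best of several with the same number of parameters. Schmidt and Makalic showed that, for independent overfitting models, the correct asymptotic penalty is twice the expected maximum of independent $\chi^2$ variates. This paper gives a simpler proof. The fitted model is scored on an independent replicate of the data, so that a single Taylor expansion describes both its fit and its predictive loss. The Kullback–Leibler divergence is never expanded. The proof holds for general regular likelihoods, and needs no more integrability than is required for AIC to be valid for each model separately.

## 1 Introduction

The AIC [1] estimates how well a fitted model will predict by adding a penalty of $2k$ to twice its negative log-likelihood, where $k$ is the number of free parameters. This penalty pays for fitting a model, but not for finding it. In subset regression, for example, the model of size $k$ that is reported is usually the winner of a large search.

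Schmidt and Makalic [2] determined the price of such a search. If $q_k$ independent models with $k$ parameters all contain the truth, then $k$ must be replaced in the penalty by the expected maximum of $q_k$ independent $\chi^2_k$ variates. Their proof follows Cavanaugh [3]. It splits the risk into three terms, expands the log-likelihood, expands the Kullback–Leibler (K–L) divergence, and shows that the two resulting quadratic forms agree in the limit. We know of no other proof for general likelihoods. For Gaussian means the formula follows from the covariance form of the penalty [4], as Hansen and Sokol [5, Example 1] observe for two orthogonal predictors.

The contribution of this paper is a proof of the general theorem that uses only the expansion of the log-likelihood. The cross-entropy is an average of the negative log-likelihood of a replicate sample, and the replicate obeys the same expansion as the data. When the two are subtracted, the quadratic terms cancel. What remains is the winning $\chi^2$ variate and a cross term, which is centred because the replicate played no part in the search.

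The replicate is a familiar device. Findley [6] uses it to relate overfit to loss of accuracy. Closest to our argument is the work of Ninomiya and co-authors on penalised likelihood [7,8], where the asymptotic bias is defined as the mean of the weak limit of the gap between data and replicate. We apply that idea to the winner of a search, and show that the actual bias converges.

## 2 Akaike's Information Criterion

### 2.1 Model Fitting and Cross-Entropy

Let $\mathbf y$ be a sample of size $n$ with density $p(\mathbf y|\theta_*)$ and finite entropy, and let $\tilde{\mathbf y}$ be an independent copy of $\mathbf y$. The observations within a sample need not be independent. Let $\Gamma_k$ be a set of $q_k$ models, where model $m$ has densities $p(\mathbf y|\theta_m)$ with $\theta_m\in\Theta_m\subseteq\mathbb R^k$. Both $k$ and $q_k$ are fixed as $n\to\infty$.

Write $\hat\theta_m$ for the maximum likelihood estimate in model $m$, and $\hat m$ for the model with the largest maximised likelihood, with ties broken by a fixed rule. Predictive loss is measured by twice the cross-entropy,

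$$d(\theta_*,\theta)=2\,\mathrm E\left[\log 1/p(\tilde{\mathbf y}|\theta)\right].$$

The AIC is valid for a fixed model $m$ if

$$2\,\mathrm E\big[\log 1/p(\mathbf y|\hat\theta_m)\big]+2k=\mathrm E\big[d(\theta_*,\hat\theta_m)\big]+o(1).\tag{1}$$

### 2.2 The Gap Between Data and Replicate

Suppose that model $m$ represents the truth at $\theta_m^*$, and let $\mathbf J_m$ be the positive definite Fisher information of the whole sample at that point. Define

$$L_m(h)=2\log\frac{p(\mathbf y\,|\,\theta_m^*+\mathbf J_m^{-1/2}h)}{p(\mathbf y|\theta_*)},\qquad Z_m=\mathbf J_m^{1/2}(\hat\theta_m-\theta_m^*).$$

Thus $L_m(0)=0$, and $Z_m$ maximises $L_m$. Let $\tilde L_m$ and $\tilde Z_m$ be the same quantities computed from $\tilde{\mathbf y}$. The *gap* of model $m$ is

$$D_m=L_m(Z_m)-\tilde L_m(Z_m).$$

Since $\log p(\mathbf y|\theta_*)$ and $\log p(\tilde{\mathbf y}|\theta_*)$ have the same mean, the bias we seek is the mean gap of the winner:

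$$\mathrm E[D_{\hat m}]=\mathrm E\big[d(\theta_*,\hat\theta_{\hat m})\big]-2\,\mathrm E\big[\log 1/p(\mathbf y|\hat\theta_{\hat m})\big].\tag{2}$$

Both sides are well defined in $(-\infty,\infty]$. Indeed, $L_{\hat m}(Z_{\hat m})\ge0$, while given $\mathbf y$ the likelihood ratio $\exp\{\tilde L_{\hat m}(Z_{\hat m})/2\}$ has mean at most one. By Markov's inequality,

$$\mathrm P(D_{\hat m}<-t)\le \mathrm P\big(\tilde L_{\hat m}(Z_{\hat m})>t\big)\le e^{-t/2}.\tag{3}$$

We write $\Rightarrow$ for convergence in distribution, and allow finitely many $n$ to be discarded when speaking of uniform integrability. Recall that if $X_n\Rightarrow X$ and the $X_n$ are uniformly integrable, then $\mathrm E[X_n]\to\mathrm E[X]$. Conversely, if $X_n\Rightarrow X$, all these variates are non-negative and integrable, and the means converge, then the $X_n$ are uniformly integrable [9, Theorems 3.5 and 3.6].

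## 3 The Bias in AIC After a Search

The assumptions of [2] are as follows.

1. There are no free parameters in the true model.
2. Every candidate model contains the true distribution.
3. Every $\hat\theta_m$ is consistent and asymptotically normal, with $Z_m\Rightarrow N(0,\mathbf I_k)$.
4. The maximised log-likelihood ratios $L_m(Z_m)$, $m\in\Gamma_k$, are independent.

The proof in [2] also appeals, without listing them, to the regularity conditions of ordinary AIC (see [10]). These serve to discard Taylor remainders and to take expectations of limits. We state them explicitly, for each $m$.

- **R1.** For every $r$, the function $L_m$ is defined and twice continuously differentiable on the ball $|h|\le r$ for large $n$, and $\sup_{|h|\le r}\|\tfrac12\nabla^2L_m(h)+\mathbf I_k\|\to0$ in probability.
- **R2.** The gap $D_m$ is uniformly integrable.

Neither condition involves the search. Section 4.1 shows that R1 follows from the usual smoothness conditions, that R2 is equivalent to (1), and that the theorem fails if R2 is simply omitted.

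**Theorem 1** (Schmidt and Makalic [2]): Let $W$ be the maximum of $q_k$ independent $\chi^2_k$ variates, and let $\alpha(k,q_k)=\mathrm E[W]$. Under Assumptions 1–4, R1 and R2,

$$2\,\mathrm E\big[\log 1/p(\mathbf y|\hat\theta_{\hat m})\big]+2\alpha(k,q_k)=\mathrm E\big[d(\theta_*,\hat\theta_{\hat m})\big]+o(1).\tag{4}$$

*Proof:* The maximiser $Z_m$ is bounded in probability, so with probability tending to one it is an interior point and $\nabla L_m(Z_m)=0$. By R1, Taylor's theorem about $Z_m$ gives $L_m(h)=L_m(Z_m)-|h-Z_m|^2+o_p(1)$ uniformly on bounded sets. Since $L_m(0)=0$, this reads

$$L_m(h)=2h\cdot Z_m-|h|^2+o_p(1).\tag{5}$$

By uniformity, $h$ may be any random vector that is bounded in probability. The same formula holds for the replicate.

Put $Z=Z_{\hat m}$. By (5), $L_m(Z_m)=|Z_m|^2+o_p(1)\Rightarrow\chi^2_k$. The finitely many variates $L_m(Z_m)$ are independent and $\hat m$ picks the largest, so $|Z|^2\Rightarrow W$. Subtracting the two copies of (5) at $h=Z$ gives

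$$D_{\hat m}=2|Z|^2-2Z\cdot\tilde Z_{\hat m}+o_p(1).$$

Given $\mathbf y$, both $\hat m$ and $Z$ are constants. The characteristic function of each $\tilde Z_m$ tends to that of $N(0,\mathbf I_k)$ uniformly on bounded sets, so $\mathrm E[e^{itZ\cdot\tilde Z_{\hat m}}\,|\,\mathbf y]=e^{-t^2|Z|^2/2}+o_p(1)$ for every $t$. Hence

$$D_{\hat m}\Rightarrow 2W-2\sqrt W\,N,\tag{6}$$

where $N$ is standard normal and independent of $W$. This limit has mean $2\alpha(k,q_k)$. Since $|D_{\hat m}|\le\sum_m|D_m|$, R2 shows that the means converge, and (2) gives (4). □

## 4 Discussion

The proof has one analytic step, namely (5), and the argument in [2] also needs an expansion of the log-likelihood. The three-term decomposition, the expansion of the K–L divergence and the matching of two quadratic forms are replaced by a subtraction and the independence of the replicate. Assumption 1 is not used. The proof also yields the limiting distribution (6) of the gap, of which Theorem 1 records the mean.

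The rest of this section concerns the scope of the theorem and is not needed for its proof.

### 4.1 The Role of the Regularity Conditions

Condition R1 is the usual convergence of observed to expected information. Suppose that the observations are independent and identically distributed, and that $\theta_m^*$ is an interior point. Suppose also that near $\theta_m^*$ the log-density of one observation has a continuous Hessian, dominated by an integrable function, with mean $-\mathbf J_m/n$ at $\theta_m^*$. The ball $|h|\le r$ corresponds to a neighbourhood shrinking to $\theta_m^*$, so the uniform law of large numbers gives R1.

The next result shows that R2 costs no generality.

**Proposition 1:** Under Assumptions 1–4 and R1, formula (4) holds if and only if $D_{\hat m}$ is uniformly integrable. Moreover, R2 holds for a model if and only if (1) holds for that model.

*Proof:* The limit (6) was obtained without R2; call it $D$. Uniform integrability of $D_{\hat m}$ therefore gives (4). Conversely, (4) says that $\mathrm E[D_{\hat m}]\to\mathrm E[D]$. By (3) the negative parts $D_{\hat m}^-$ are uniformly integrable, so $\mathrm E[D_{\hat m}^-]\to\mathrm E[D^-]$. It follows that $\mathrm E[D_{\hat m}^+]\to\mathrm E[D^+]$, so the positive parts are uniformly integrable too. The second claim is the first applied to the family $\{m\}$, since $\alpha(k,1)=k$. □

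Thus any regularity conditions that deliver (1), as those invoked in [2] are required to do, also deliver R2. Furthermore, our proof uses R2 only to make $D_{\hat m}$ uniformly integrable. It therefore covers every family satisfying Assumptions 1–4 and R1 for which (4) is true.

**Example: Coin Tossing.** Some integrability condition is unavoidable. Toss $q_1$ fair coins independently, $n$ times each, and let model $m$ fit the probability of heads for coin $m$ alone. Assumptions 1–4 and R1 hold. With positive probability every toss is a head, and the selected model then declares a tail impossible for its coin. The right side of (4) is therefore infinite for every $n$, while the left side is finite.

### 4.2 Dependent Models and the Upper Bound

Section 4.1 of [2] argues that $2\alpha(k,q_k)$ is an upper bound when Assumption 4 fails, on the ground that dependence lowers an expected maximum. This needs a qualification. Let $F$ be the $\chi^2_k$ distribution function and let $U$ be uniform on $(0,1)$. The maximum of the $\chi^2_k$ variates $F^{-1}(U)$ and $F^{-1}(1-U)$ has distribution function $(2F-1)^+$, which is below $F^2$ on $(0,\infty)$. Its mean therefore exceeds $\alpha(k,2)$.

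The bound does hold when the estimates are jointly asymptotically normal. This is the case for regular models of independent and identically distributed data: R1 gives $Z_m=\frac12\nabla L_m(0)+o_p(1)$, and the central limit theorem applies to these scores jointly. The Gaussian inequality needed is due to Šidák [11] for $k=1$, and is contained in the result of Hargé [12] for general $k$. We include a short argument in the style of [11].

**Proposition 2:** In Theorem 1, replace Assumption 4 by the condition that $(Z_m)_{m\in\Gamma_k}$ converges in distribution to a jointly Gaussian family $(G_m)_{m\in\Gamma_k}$. Then the bias (2) converges to

$$2\,\mathrm E\big[\max_m|G_m|^2\big]\le2\alpha(k,q_k).$$

*Proof:* Assumption 4 served only to identify the limit of $|Z|^2$, which is now $\max_m|G_m|^2$. The proof of Theorem 1 therefore gives the stated limit.

For the inequality, number the models and fix $t>0$. Put $V=(G_2,\dots,G_{q_k})$, and let $C$ be the symmetric convex set on which every block of $V$ has squared length at most $t$. Write $V=\mathbf AG_1+\mathbf B\xi$, where $\xi$ is a standard normal vector independent of $G_1$. The function $f(x)=\mathrm P(\mathbf Ax+\mathbf B\xi\in C)$ is even. It is also log-concave, because marginals of log-concave functions are log-concave [13]. Hence $f$ is non-increasing along rays from the origin.

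The length of $G_1$ is independent of its direction. Given the direction, $f(G_1)$ and the indicator of $|G_1|^2\le t$ are non-increasing functions of the length, so their covariance is non-negative. Averaging over the direction gives

$$\mathrm P(|G_1|^2\le t,\ V\in C)\ge F(t)\,\mathrm P(V\in C).$$

By induction, $\mathrm P(\max_m|G_m|^2>t)\le1-F(t)^{q_k}=\mathrm P(W>t)$. Integrating over $t$ gives the inequality. □

## 5 Conclusion

The bias formula of Schmidt and Makalic follows from one expansion of the log-likelihood, read on the data and on a replicate. Under their assumptions and the usual smoothness condition, it holds whenever ordinary AIC is valid for each candidate. The same proof gives the limiting bias for dependent models with jointly asymptotically normal estimates, and for these their formula is an upper bound.

## References

1. Akaike, H.: A new look at the statistical model identification. IEEE Transactions on Automatic Control 19(6), 716–723 (1974)
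2. Schmidt, D.F., Makalic, E.: The behaviour of the Akaike Information Criterion when applied to non-nested sequences of models. In: Li, J. (ed.) AI 2010. LNAI, vol. 6464, pp. 223–232. Springer (2010)
3. Cavanaugh, J.E.: A large-sample model selection criterion based on Kullback's symmetric divergence. Statistics & Probability Letters 42(4), 333–343 (1999)
4. Efron, B.: The estimation of prediction error: covariance penalties and cross-validation. Journal of the American Statistical Association 99(467), 619–632 (2004)
5. Hansen, N.R., Sokol, A.: Degrees of freedom for nonlinear least squares estimation. arXiv:1402.2997 (2014)
6. Findley, D.F.: The overfitting principles supporting AIC. Research Report RR-93/04, Statistical Research Division, U.S. Bureau of the Census (1993)
7. Ninomiya, Y., Kawano, S.: AIC for the Lasso in generalized linear models. Electronic Journal of Statistics 10(2), 2537–2560 (2016)
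8. Umezu, Y., Shimizu, Y., Masuda, H., Ninomiya, Y.: AIC for non-concave penalized likelihood method. arXiv:1509.01688 (2015)
9. Billingsley, P.: Convergence of Probability Measures, 2nd edn. Wiley, New York (1999)
10. Linhart, H., Zucchini, W.: Model Selection. Wiley, New York (1986)
11. Šidák, Z.: Rectangular confidence regions for the means of multivariate normal distributions. Journal of the American Statistical Association 62(318), 626–633 (1967)
12. Hargé, G.: A particular case of correlation inequality for the Gaussian measure. The Annals of Probability 27(4), 1939–1951 (1999)
13. Prékopa, A.: On logarithmic concave measures and functions. Acta Scientiarum Mathematicarum (Szeged) 34, 335–343 (1973)
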